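# A spectral bound on the noise amplification of primal-dual gradient flow dynamics for nonsmooth composite problems

Claude

*Autonomous unpublished manuscript*

***Abstract*—We bound the mean-squared primal error of the proximal augmented Lagrangian flow for minimizing $f(x)+g(Tx)$ under additive isotropic white noise. We assume that $f$ is strongly convex with a Lipschitz gradient, that $g$ is closed, proper, and convex, and that a saddle point exists. The known bound charges the dual noise once for each row of $T$. We replace the number of rows by $\operatorname{trace}(I+TT^T/\omega^2)^{-1}$, where the cutoff $\omega$ is explicit. This is a strict improvement for every $T\neq0$. For each such $T$, the new bound is within a factor of $5/2$ of the worst case in the high-dimensional limit obtained by replicating $T$. When $T$ and the Hessian of $f$ are positive multiples of the identity, we determine the high-dimensional worst case over all $g$ exactly.**

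***Index Terms*—Convex optimization, distributed computation, noise amplification, primal-dual dynamics, proximal augmented Lagrangian, worst-case analysis.**

## I. Introduction

The proximal augmented Lagrangian [1] turns the minimization of $f(x)+g(Tx)$, with $T\in\mathbb R^{k\times n}$ and nonsmooth $g$, into a differentiable saddle-point problem. Its gradient flow inherits the sparsity of $T$ and can therefore be run over a network. In such implementations, inexact gradients and communication errors disturb both the primal and the dual update.

Mohammadi and Jovanović [2] modeled these disturbances as white noise with intensities $s_1$ and $s_2$. For an $m$-strongly convex $f$ with an $L$-Lipschitz gradient, their main result [2, Theorem 3] bounds the mean-squared primal error by

$$J\le\frac{ns_1+ks_2}{2m}.\tag{1}$$

They showed that (1) becomes tight as $\|T\|\to0$ or $n/k\to\infty$. It does not reveal whether $T$ or the augmentation parameter $\mu$ can attenuate noise for a general $g$.

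In this paper, we prove for the same class of problems that

$$J\le\bar J(T):=\frac{ns_1+k_\mu s_2}{2m},\qquad k_\mu:=\operatorname{trace}\Big(I+\frac{TT^T}{\omega^2}\Big)^{-1},\tag{2}$$

where

$$\omega:=\tfrac12\Big(\sqrt{\mu(\mu+m)}+\sqrt{\mu(\mu+L)}\Big).$$

The term $ns_1/(2m)$ is attained by $f=\frac m2\|x\|^2$ and $g=0$, so only the dual term of (1) can be improved. We have $k_\mu<k$ whenever $T\ne0$. If $T$ has full row rank, then $k_\mu=O(\mu)$ as $\mu\to0$.

We also prove lower bounds, which are asymptotic in the dimension. For $I_N\otimes T$ with $T\neq0$ and $N\to\infty$, the worst case is at least $2/5$ of (2), for all parameter values. No cutoff below $0.82\,\omega$ is valid for all matrices and noise intensities. For $T=\sigma I$ and $L=m$, we find the limiting worst case exactly.

Apart from [2], the closest work is [3]. Both papers give formulas involving the singular values of $T$, but only for equality constraints and quadratic objectives with Hessian $mI$. The effect of augmentation on the $\mathcal L_2$ gain for smooth problems is studied in [4], and dynamic integral quadratic constraints (IQCs) for noise analysis are developed in [5]. To our knowledge, (1) is the best explicit bound available for general $g$.

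Our approach is to bound from below the dissipation that the proof of (1) discards. For this we use the change-of-measure inequality of Chapman and Robbins [6], whose dynamical versions are known as fluctuation-response inequalities [7], [8]. Our lower bounds exploit the bias that a projection creates from centered noise. A bias of this kind was studied for sampled constraints in [9].

Section II gives the model and two energy estimates. Section III treats diagonal constraint matrices. Section IV proves (2) and examines its tightness. Section V specializes it to networks, and Section VI concludes.

## II. Noisy primal-dual gradient flow dynamics

Consider the problem

$$\underset{x,z}{\text{minimize}}\ \ f(x)+g(z)\qquad\text{subject to}\ \ Tx=z.$$

For $\mu>0$, its proximal augmented Lagrangian is

$$\mathcal L_\mu(x;\nu)=f(x)+\mathrm M_{\mu g}(Tx+\mu\nu)-\tfrac\mu2\|\nu\|^2,$$

where $\mathrm M_{\mu g}$ is the Moreau envelope of $g$. The following assumption holds throughout.

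*Assumption 1:* The function $f$ is $m$-strongly convex with an $L$-Lipschitz gradient, where $0<m\le L$. The function $g$ is closed, proper, and convex, and $\mathcal L_\mu$ has a saddle point $\psi^\star=(x^\star,\nu^\star)$.

Let $\ell:=L-m$, and define the following Lipschitz functions of the state $\psi=(x,\nu)$:

$$u:=\nabla f(x)-mx,\qquad p:=\mathbf{prox}_{\mu g}(Tx+\mu\nu),\qquad r:=Tx-p,\qquad\lambda:=\nu+r/\mu.$$

Then $\lambda\in\partial g(p)$, and the primal-dual vector field is

$$F=(F_1,F_2):=(-\nabla_x\mathcal L_\mu,\nabla_\nu\mathcal L_\mu)=(-mx-u-T^T\lambda,\ r).$$

At $\psi^\star$ we have $r=0$, and we write $u^\star$ for the value of $u$ there.

### A. Noise amplification

As in [2], we study

$$\mathrm d\psi=F(\psi)\,\mathrm dt+\mathrm dw\tag{3}$$

from a deterministic initial state. The components of $w=(w_1,w_2)$ are independent Wiener processes with covariances $s_iIt$, where $s_i>0$. Since $F$ is globally Lipschitz, (3) has a unique strong solution with finite moments. We write

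$$\langle Z\rangle_\tau:=\frac1\tau\int_0^\tau\mathbb E[Z(t)]\,\mathrm dt,\qquad J:=\limsup_{\tau\to\infty}\,\langle\|x-x^\star\|^2\rangle_\tau,$$

and let $\underline J$ be the corresponding lower limit. For fixed $m,L,\mu,s_1,s_2$, the *worst case* $J^\star(T)$ is the supremum of $J$ over all initial states and all $(f,g)$ satisfying Assumption 1.

### B. Dissipation properties

The first lemma is the standard monotonicity computation with its remainder terms retained; see [9, Lemma 3.3] for a related identity. If $\ell=0$, then $u$ is constant and the terms divided by $\ell$ are omitted.

*Lemma 1:* Let $\Delta$ denote the difference between the values at two states. Then

$$\Delta\psi^T\Delta F\le-m\|\Delta x\|^2-\|\Delta u\|^2/\ell-\|\Delta r\|^2/\mu.$$

*Proof:* Since $T\Delta x=\Delta p+\Delta r$ and $\Delta\lambda-\Delta\nu=\Delta r/\mu$,

$$\Delta\psi^T\Delta F=-m\|\Delta x\|^2-\Delta x^T\Delta u-\Delta p^T\Delta\lambda-\|\Delta r\|^2/\mu.$$

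Monotonicity of $\partial g$ gives $\Delta p^T\Delta\lambda\ge0$. The function $f-\frac m2\|\cdot\|^2$ is convex and $\ell$-smooth, so $\Delta x^T\Delta u\ge\|\Delta u\|^2/\ell$. ∎

Itô's formula and Lemma 1 yield

$$2\Big\langle m\|x-x^\star\|^2+\frac{\|u-u^\star\|^2}{\ell}+\frac{\|r\|^2}{\mu}\Big\rangle_\tau+\frac{\mathbb E\|\psi(\tau)-\psi^\star\|^2}{\tau}\le ns_1+ks_2+\frac{\|\psi(0)-\psi^\star\|^2}{\tau}.\tag{4}$$

Keeping only the term in $x$ recovers (1).

We call $(\sigma,v,h)$ a *singular triple* of $T$ if $\sigma>0$ and $v,h$ are unit vectors with $Tv=\sigma h$ and $T^Th=\sigma v$.

*Lemma 2:* For every singular triple,

$$\limsup_{\tau\to\infty}\,\langle(h^T(\nu-\nu^\star))^2\rangle_\tau\le c\,(ns_1+ks_2),$$

where $c$ depends only on $m,L,\mu,\sigma$.

*Proof:* Put $x_0=v^T(x-x^\star)$ and $\nu_0=h^T(\nu-\nu^\star)$. The drift of $x_0$ is $-\sigma\nu_0-\chi$, where $|\chi|\le L\|x-x^\star\|+\sigma\|r\|/\mu$. Itô's formula for $x_0\nu_0$ gives

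$$\sigma\langle\nu_0^2\rangle_\tau=\langle x_0h^Tr-\chi\nu_0\rangle_\tau-\tfrac1\tau\,\mathbb E[x_0\nu_0]\big|_0^\tau.$$

Apply $|\chi\nu_0|\le\sigma\nu_0^2/2+\chi^2/(2\sigma)$ and bound the remaining terms by (4). ∎

## III. Diagonal constraint matrices

We begin with examples that show how much a nonsmooth $g$ can amplify noise. For $\sigma\ge0$, $\theta\in[0,1]$, and $q\in[m,L]$, let

$$\rho:=\frac{\sigma^2}\mu,\quad\delta:=\mu(1-\theta),\quad\alpha:=q+\delta+\theta\rho,\quad A:=\begin{bmatrix}-(q+\theta\rho)&-\theta\sigma\\\theta\sigma&-\delta\end{bmatrix}.\tag{5}$$

The matrix $A$ generates the scalar flow with $T=\sigma$, $\nabla f(x)=qx$, and $\mathbf{prox}_{\mu g}(y)=(1-\theta)y$. Its trace is $-\alpha$.

### A. Second-order cone constraints

In high dimension, the projection onto a second-order cone acts almost linearly on the fluctuations orthogonal to its axis. It also converts these fluctuations into a steady force along the axis. The next result quantifies the resulting error.

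*Proposition 1:* Fix $\sigma_0>0$, $\sigma\ge0$, and $\theta,\vartheta\in(0,1)$. Let

$$q=m+\vartheta\ell,\qquad\hat q=m+\vartheta(1-\vartheta)\ell^2/L,\qquad T=\operatorname{diag}(\sigma_0,\sigma I_N).$$

There are second-order cones $K_1,K_2\subset\mathbb R^{N+1}$ with the following property. If $f(x)=\frac m2\|x\|^2+\frac\ell2\operatorname{dist}^2(x,K_1)$, $g$ is the indicator function of $K_2$, and $\psi(0)=0$, then

$$\liminf_{N\to\infty}\frac{\underline J}N\ge\frac{c_1s_1+c_2s_2}{2m},$$

where

$$c_1:=\frac{\hat q(1+\delta/q)+\theta(1-\theta)\rho}\alpha,\qquad c_2:=\frac{\theta(\hat q+\delta)}\alpha.$$

*Proof:* See Appendix A. ∎

### B. An exact worst case

When $L=m$, these examples are asymptotically extremal for $T=\sigma I$.

*Theorem 1:* Let $T=\sigma I_n$ with $\sigma>0$. Then $J\le n\Phi/(2m)$, where

$$\Phi:=\max_{\theta\in[0,1]}\Big\{s_1+\theta s_2-\frac{(s_1+s_2)\,\theta^2\sigma^2}{\mu L+\mu^2(1-\theta)+\theta\sigma^2}\Big\}.$$

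If $L=m$, then $J^\star(\sigma I_n)/n\to\Phi/(2m)$ as $n\to\infty$.

The proof uses the decomposition of a stationary drift into a score and a current velocity, familiar from the theory of entropy production [10]. We need it in the following form, due to Bogachev and Röckner [11]; see also [12, Section 3.1].

Suppose that a probability measure $\pi$ on $\mathbb R^d$ and a vector field $b\in L^2(\pi)$ satisfy $\int(\operatorname{trace}\nabla^2\varphi+b^T\nabla\varphi)\,\mathrm d\pi=0$ for all $\varphi\in C_c^\infty$. Then $\pi$ has a density $\varrho$ with $\sqrt\varrho\in W^{1,2}$. Moreover, $\nabla\varrho/\varrho$ is the orthogonal projection of $b$ onto $\Gamma$, the closure of $\{\nabla\varphi:\varphi\in C_c^\infty\}$ in $L^2(\pi)$.

*Proof of Theorem 1:* By (4) and Lemma 2, the time-averaged laws of $\psi$ have bounded second moments. The Krylov–Bogolyubov argument and lower semicontinuity give an invariant probability measure $\pi$ with finite second moment such that

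$$\mathbb E_\pi\|r\|^2\le\liminf_{\tau\to\infty}\,\langle\|r\|^2\rangle_\tau.$$

Hence (4) implies

$$2mJ\le n(s_1+s_2)-\tfrac2\mu\,\mathbb E_\pi\|r\|^2.\tag{6}$$

Let $\xi=(\xi_1,\xi_2):=-\nabla\varrho/\varrho$ and $j_i:=F_i+s_i\xi_i/2$. After rescaling the coordinates, the cited result shows that $\xi\in\Gamma$ and $j=(j_1,j_2)\perp\Gamma$. Also, $\nabla\mathcal L_\mu=(-F_1,F_2)$ belongs to $\Gamma$. This follows by cutting off and mollifying $\mathcal L_\mu$, because its gradient grows at most linearly and $\pi$ has a finite second moment.

The Jacobian $\Theta$ of $y\mapsto y-\mathbf{prox}_{\mu g}(y)$ exists almost everywhere and satisfies $0\preceq\Theta\preceq I$. In (5), take

$$\theta=\tfrac1n\mathbb E_\pi\operatorname{trace}\Theta(\sigma x+\mu\nu),\qquad q=\tfrac1n\mathbb E_\pi\operatorname{trace}\nabla^2f(x).$$

Integration by parts gives $\mathbb E_\pi[F_i^T\xi_l]=nA_{il}$ for $i,l\in\{1,2\}$. Orthogonality of $j$ to $\xi$ and to $\nabla\mathcal L_\mu$ therefore reads

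$$s_1\mathbb E_\pi\|\xi_1\|^2+s_2\mathbb E_\pi\|\xi_2\|^2=2n\alpha,$$

$$\mathbb E_\pi[j_1^TF_1]=\mathbb E_\pi[j_2^TF_2]=\mathbb E_\pi\|r\|^2-ns_2\delta/2=:nH.$$

With $S:=1/s_1+1/s_2$, we obtain

$$\mathbb E_\pi\Big[\frac{\|j_1\|^2}{s_1}+\frac{\|j_2\|^2}{s_2}\Big]=nHS,\qquad\mathbb E_\pi\Big[\frac{j_2^T\xi_1}{s_2}-\frac{j_1^T\xi_2}{s_1}\Big]=n\theta\sigma S.$$

The first identity uses $j\perp\xi$ again. In the second, the terms in $\xi_1^T\xi_2$ cancel. The Cauchy–Schwarz inequality now gives

$$(n\theta\sigma S)^2\le nHS\cdot\frac{2n\alpha}{s_1s_2},\qquad\text{that is,}\qquad H\ge\frac{(s_1+s_2)\theta^2\sigma^2}{2\alpha}.$$

Substituting into (6) and using $q\le L$, we get

$$\frac{2mJ}n\le s_1+\theta s_2-\frac{(s_1+s_2)\theta^2\rho}\alpha\le\Phi.$$

If $L=m$, then $\hat q=q=m$ in Proposition 1, and $c_1s_1+c_2s_2$ equals the middle expression above. Taking $\sigma_0=\sigma$ and the supremum over $\theta\in(0,1)$ proves the limit. ∎

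For $L=m$ and $s_1\to0$, the maximization can be carried out explicitly:

$$\frac\Phi{s_2}\to\frac{\mu m}{\mu m+\sigma^2}\quad\text{if }\sigma\le m,\qquad\qquad\frac\Phi{s_2}\to\frac{\mu(\mu+m)}{(\mu+\sigma)^2}\quad\text{if }\sigma\ge m.$$

The first expression is the value for equality constraints in [2, Theorem 1]. In this limit, equality constraints are thus the high-dimensional worst case exactly when $\sigma\le m$.

## IV. General constraint matrices

The proof of Theorem 1 relies on traces and does not separate distinct singular values. We now bound the dissipation in (4) from below, one singular direction at a time.

### A. A perturbation-based approach

Assume $\ell>0$ and fix a singular triple $(\sigma,v,h)$. The normalized dissipation in this direction consists of

$$B_\tau:=\frac2{s_2\ell}\big\langle(v^T(u-u^\star))^2\big\rangle_\tau,\qquad C_\tau:=\frac2{s_2\mu}\big\langle(h^Tr)^2\big\rangle_\tau.$$

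Both remain bounded as $\tau\to\infty$, by (4). We probe the flow with a small, exponentially growing input in the dual channel. Lemma 1 constrains the response pathwise, while $B_\tau$ and $C_\tau$ constrain its mean.

*Lemma 3:* Let $(B,C)$ be a limit point of $(B_\tau,C_\tau)$ as $\tau\to\infty$. For every $a>0$, there are real numbers $X,V,U,R$ such that

$$(a+m)X+U+\sigma(V+R/\mu)=0,\qquad aV=1+R,\tag{7a}$$

$$(a+m)X^2+aV^2+U^2/\ell+R^2/\mu\le V,\tag{7b}$$

$$4aU^2/\ell\le B,\qquad4aR^2/\mu\le C.\tag{7c}$$

*Proof:* Fix $\tau$ and put $\epsilon=\mathrm e^{-a\tau}/\tau$. Let $\psi'$ solve (3) from the same initial state, with $w_2(t)$ replaced by $w_2(t)+\epsilon h\int_0^t\mathrm e^{as}\mathrm ds$. For a function $G$ of the state, write

$$\hat G(t):=\epsilon^{-1}\mathrm e^{-at}\big(G(\psi'(t))-G(\psi(t))\big).$$

The noise cancels in the difference. Thus $\hat\psi(0)=0$ and, pathwise,

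$$\dot{\hat x}=-(a+m)\hat x-\hat u-T^T(\hat\nu+\hat r/\mu),\qquad\dot{\hat\nu}=-a\hat\nu+\hat r+h.\tag{8}$$

By Lemma 1,

$$\tfrac12\tfrac{\mathrm d}{\mathrm dt}\|\hat\psi\|^2+a\|\hat\psi\|^2+m\|\hat x\|^2+\|\hat u\|^2/\ell+\|\hat r\|^2/\mu\le h^T\hat\nu.\tag{9}$$

In particular, $\|\hat\psi\|\le1/a$. Since $u$ and $r$ are Lipschitz, the vector

$$(X_\tau,V_\tau,U_\tau,R_\tau):=\big\langle(v^T\hat x,\ h^T\hat\nu,\ v^T\hat u,\ h^T\hat r)\big\rangle_\tau$$

is bounded uniformly in $\tau$. Projecting (8) onto $v$ and $h$ and averaging shows that it satisfies (7a) up to errors of at most $1/(a\tau)$. Averaging (9) and applying Jensen's inequality shows that it satisfies (7b).

By the Cameron–Martin theorem, the law of the shifted noise on $[0,t]$ has a density $Z_t$ with respect to the original law. This density has mean one, and

$$\operatorname{Var}Z_t=\exp\Big(\frac{\epsilon^2}{s_2}\int_0^t\mathrm e^{2as}\mathrm ds\Big)-1\le(1+o(1))\,\frac{\epsilon^2\mathrm e^{2at}}{2as_2}$$

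as $\tau\to\infty$, uniformly in $t\le\tau$. The solutions $\psi$ and $\psi'$ are the same measurable function of their driving paths. Hence, for scalar Lipschitz $G$,

$$\mathbb E\,G(\psi'(t))-\mathbb E\,G(\psi(t))=\mathbb E\big[(G(\psi(t))-G(\psi^\star))(Z_t-1)\big].$$

Applying the Cauchy–Schwarz inequality to the expectation and then to the time average gives

$$\langle\hat G\rangle_\tau^2\le\frac{1+o(1)}{2as_2}\,\big\langle(G(\psi)-G(\psi^\star))^2\big\rangle_\tau.$$

For $G=v^Tu$ and $G=h^Tr$, this reads $4aU_\tau^2/\ell\le(1+o(1))B_\tau$ and $4aR_\tau^2/\mu\le(1+o(1))C_\tau$. Finally, let $\tau\to\infty$ along a sequence on which $(B_\tau,C_\tau)\to(B,C)$ and $(X_\tau,V_\tau,U_\tau,R_\tau)$ converges. ∎

### B. The spectral bound

We can now prove our main result.

*Theorem 2:* Let Assumption 1 hold, and let $\sigma_1^2,\ldots,\sigma_k^2$ be the eigenvalues of $TT^T$, including zeros. Then

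$$J\le\bar J(T)=\frac{ns_1}{2m}+\frac{s_2}{2m}\sum_{i=1}^k\frac{\omega^2}{\omega^2+\sigma_i^2}.$$

*Proof:* We may assume $\ell>0$, since the case $L=m$ follows by letting $L\downarrow m$. It suffices to show that, for every singular triple, every limit point $(B,C)$ satisfies

$$B+C\ge\frac{\sigma^2}{\omega^2+\sigma^2}.\tag{10}$$

Indeed, the triples of a singular value decomposition have orthonormal vectors $v_i$ and orthonormal vectors $h_i$. Thus (4) and (10) give

$$2mJ\le ns_1+ks_2-s_2\sum_{i=1}^k\frac{\sigma_i^2}{\omega^2+\sigma_i^2},$$

which is the claim.

Inequality (10) is trivial if $B+C\ge1$. Otherwise, choose $\zeta\in(C,1-B)$ and apply Lemma 3 with $a=\mu\zeta$. Set $M=a+m$ and $\Lambda=V+R/\mu$. By (7c), $|R|\le1/2$. By (7a),

$$\eta:=2a\Lambda=2+2(1+\zeta)R\ge1-\zeta>0.$$

Since $V-aV^2=-RV$, inequality (7b) becomes

$$MX^2+U^2/\ell\le-R\Lambda\le\Lambda/2.$$

Put $\beta=4aU^2/\ell$ and $\varphi=\eta-\beta$. Then $4aMX^2\le\varphi$, and (7c) gives $\varphi\ge1-\zeta-B>0$. The first equation in (7a) yields

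$$\sigma(\varphi+\beta)=2a\sigma\Lambda\le2aM|X|+2a|U|\le\sqrt a\,\big(\sqrt{M\varphi}+\sqrt{\ell\beta}\big).$$

Multiplying by $\sqrt\varphi/(\varphi+\beta)$, we obtain

$$\sigma\sqrt\varphi\le\sqrt a\;\frac{\sqrt M\,\varphi+\sqrt\ell\,\sqrt{\varphi\beta}}{\varphi+\beta}\le\sqrt a\;\frac{\sqrt M+\sqrt{M+\ell}}2\le\sqrt\zeta\,\omega.$$

The second inequality bounds the Rayleigh quotient of

$$\begin{bmatrix}\sqrt M&\sqrt\ell/2\\\sqrt\ell/2&0\end{bmatrix}$$

at $(\sqrt\varphi,\sqrt\beta)$ by the largest eigenvalue. The third uses $M\le m+\mu$.

Hence $\sigma^2(1-\zeta-B)\le\zeta\omega^2$. Letting $\zeta\downarrow C$ gives $\sigma^2\le\sigma^2B+(\omega^2+\sigma^2)C$, which implies (10). ∎

The theorem requires no rank condition on $T$, no smoothness of $g$, and no stationary distribution.

### C. Tightness

Replicating $T$ preserves the distribution of its singular values, and $\bar J(I_N\otimes T)=N\bar J(T)$. We therefore compare $\bar J(T)$ with

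$$J^\infty(T):=\liminf_{N\to\infty}\frac{J^\star(I_N\otimes T)}N.$$

Any valid bound that is additive over diagonal blocks, as (1) and (2) are, is at least $J^\infty(T)$.

*Theorem 3:* The following statements hold.

(a) For every $T\ne0$ and all $m,L,\mu,s_1,s_2$,
$$\tfrac25\,\bar J(T)\le J^\infty(T)\le\bar J(T).$$

(b) For every $T\ne0$, both $J^\infty(T)$ and $\bar J(T)$ converge as $\mu\to0$ to
$$\frac{ns_1+(k-\operatorname{rank}T)s_2}{2m}.$$

(c) Fix $m,L,\mu$. Suppose that (2) holds with $\omega'>0$ in place of $\omega$ for all dimensions and all $T,f,g,s_1,s_2$. Then $\omega'\ge2(\sqrt2-1)\,\omega$. If $L=m$, then $\omega'\ge\omega$.

*Proof:* Orthogonal changes of $x$ and $\nu$ preserve both the problem class and the noise. We may therefore split $I_N\otimes T$ into blocks $\sigma_iI_N$ with $\sigma_i>0$, zero columns, and zero rows. We choose $f$ and $g$ separately on the blocks. The value $\underline J$ of the whole problem is then at least the sum of the values on the blocks.

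Each zero column contributes $s_1/(2m)$ when given the cost $mx^2/2$.

If there are zero rows, group them with one copy of a positive singular value $\sigma_0$. Removing this copy from its block does not affect the limit in $N$. Apply Proposition 1 with $\sigma=0$ and with $L$ replaced by $m$, so that $c_1=1$ and $c_2=\theta$. In that example, all primal coordinates except the first decouple, and each contributes $s_1/(2m)$. Deleting them leaves a problem with matrix $[\,\sigma_0\ 0\ \cdots\ 0\,]^T$. Letting $\theta\to1$ shows that each zero row contributes $s_2/(2m)$ asymptotically.

Taking $f=\frac m2\|x\|^2$ and $g=0$ on the remaining blocks gives

$$J^\infty(T)\ge\frac{ns_1+(k-\operatorname{rank}T)s_2}{2m}.$$

Theorem 2 gives $J^\infty(T)\le\bar J(T)$. Since $\omega\to0$ as $\mu\to0$, this proves (b).

For (a), use Proposition 1 instead on each block $\sigma I_N$ with $\sigma>0$. Let $\phi=\omega^2/(\omega^2+\sigma^2)$ and $\gamma=1-\phi$, and choose

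$$\theta=\tfrac12,\qquad2\vartheta=1-\tfrac45\phi=\tfrac15(1+4\gamma).$$

Since $\ell^2/L\ge\ell-m$, we have $\hat q\ge(1-\vartheta)q\ge q/2$, and so $c_1\ge1/2$. Moreover, $2\alpha=2q+\mu+\rho$ and $\rho\phi=\gamma\omega^2/\mu$. Therefore

$$\begin{aligned}4\alpha\big(c_2-\tfrac25\phi\big)&\ge2(1-\vartheta)q+\mu-\tfrac45\phi\,(2q+\mu+\rho)\\&=2\vartheta(m+\mu)+2\vartheta^2\ell-\tfrac45\gamma\,\omega^2/\mu.\end{aligned}$$

The last expression is nonnegative because

$$2\vartheta\ge\gamma,\qquad2\vartheta^2\ge\tfrac8{25}\gamma,\qquad\omega^2/\mu\le\tfrac98(m+\mu)+\tfrac38\ell.$$

Here the second inequality uses $(1+4\gamma)^2\ge16\gamma$, and the third uses $(y_1+y_2)^2\le3y_1^2+\frac32y_2^2$. Thus $c_2\ge\frac25\phi$, and summing over the blocks proves (a).

For (c), Proposition 1 with $\sigma_0=\sigma$ and $s_1\to0$ gives $\omega'^2/(\omega'^2+\sigma^2)\ge c_2$. Take $\vartheta=1/2$, multiply by $\sigma^2$, and let first $\sigma\to\infty$ and then $\theta\to0$. This yields

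$$\frac{\omega'^2}\mu\ge m+\mu+\frac{\ell^2}{4L}\ge m+\mu+\frac{\ell^2}{4(L+\mu)}=\frac{(L+m+2\mu)^2}{4(L+\mu)}.$$

With $y=\sqrt{(m+\mu)/(L+\mu)}$, it follows that $\omega'/\omega\ge(1+y^2)/(1+y)$. This ratio is at least $2(\sqrt2-1)$, and it equals one when $L=m$. ∎

## V. Application to distributed optimization

Let $T^T$ be the incidence matrix of a connected graph with $n$ nodes and $k$ edges. Let $f(x)=\sum_if_i(x_i)$, where each $f_i$ is $m$-strongly convex with an $L$-Lipschitz derivative. The function $g$ acts on differences across edges. It may, for example, enforce consensus or penalize total variation.

In [2, Proposition 1], the effect of topology is computed for consensus with quadratic costs of equal curvature. Theorem 2 gives a topology-dependent bound without these restrictions.

*Corollary 1:* Let Assumption 1 hold, and let $\lambda_i(\mathbf L)$ be the nonzero eigenvalues of the Laplacian $\mathbf L=T^TT$. Then

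$$J\le\frac{ns_1}{2m}+\frac{s_2}{2m}\Big(k-n+1+\sum_{i=1}^{n-1}\frac{\omega^2}{\omega^2+\lambda_i(\mathbf L)}\Big).$$

If $g$ is the indicator function of $\{0\}$, the term $k-n+1$ can be omitted.

*Proof:* The eigenvalues of $TT^T$ are the $\lambda_i(\mathbf L)$ together with $k-n+1$ zeros, which gives the first claim. For the second, let the columns of $Q$ be an orthonormal basis of the range of $T$. Then $(x,Q^T\nu)$ satisfies (3) for the constraint $Q^TTx=0$. The matrix $Q^TT$ has full row rank and the same nonzero singular values as $T$. ∎

The number $k-n+1$ counts the independent cycles of the graph. The remaining sum is at most $\omega^2\sum_i1/\lambda_i(\mathbf L)$, a multiple of the network coherence [13]. The examples in Theorem 3 are not separable across nodes and edges, so we do not claim that Corollary 1 is tight for separable problems.

## VI. Concluding remarks

For composite problems with a smooth strongly convex part, the sensitivity of the proximal augmented Lagrangian flow to dual noise is bounded by a spectral count $k_\mu$. Singular values well above $\omega$ contribute little to this count, whatever the convex regularizer. For replicated nonzero matrices, the resulting bound is asymptotically within a factor of $5/2$ of the worst case. We found the limiting worst case exactly for $T=\sigma I$ and $L=m$. Its exact value in fixed dimension, and for general spectra and condition numbers, remains open.

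## Appendix

### A. Proof of Proposition 1

Write vectors in $\mathbb R^{N+1}$ as $y=(y_0,y_\perp)$. For $\kappa_i>0$, consider the cones and their polars

$$K_i=\{y:\|y_\perp\|\le\kappa_iy_0\},\qquad K_i^\circ=\{y:\kappa_i\|y_\perp\|\le-y_0\},$$

and let $\Pi_i$ be the projection onto $K_i$. Then $u=\ell(x-\Pi_1x)$ and $p=\Pi_2(Tx+\mu\nu)$, and Assumption 1 holds with $\psi^\star=0$. We construct a Gaussian process that nearly solves (3). The constants in $O(\cdot)$ below do not depend on $N$.

*Step 1: Transversal coordinates.* The matrix $A$ in (5) is Hurwitz, with characteristic polynomial $s^2+\alpha s+D$, where $D=q\delta+\theta\sigma^2$. Let $(\bar x_\perp,\bar\nu_\perp)$ consist of $N$ independent stationary solutions of the linear system with generator $A$, driven by the transversal components of $w$. Put $\bar y_\perp=\sigma\bar x_\perp+\mu\bar\nu_\perp$.

The transfer functions from $(w_1,w_2)$ have numerators $(s+\delta,\,-\theta\sigma)$ for $\bar x_\perp$ and $(\sigma(s+\mu),\,\mu(s+q))$ for $\bar y_\perp$. The variances $X,Y>0$ of the coordinates of $\bar x_\perp$ and $\bar y_\perp$ thus satisfy

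$$2\alpha X=s_1\Big(1+\frac{\delta^2}D\Big)+s_2\frac{\theta^2\sigma^2}D,\qquad2\alpha Y=s_1\sigma^2\Big(1+\frac{\mu^2}D\Big)+s_2\mu^2\Big(1+\frac{q^2}D\Big).$$

Let $P_1=\vartheta(1-\vartheta)X$ and $P_2=\theta(1-\theta)Y$. Substitution gives

$$2\alpha\,(qX+P_2/\mu)=s_1\big(q+\delta+\theta(1-\theta)\rho\big)+s_2\,\theta(q+\delta).$$

Since $\hat q\le q$ and $2\alpha X\le s_1(1+\delta/q)+s_2\theta$, it follows that

$$2(\hat qX+P_2/\mu)\ge c_1s_1+c_2s_2.\tag{11}$$

*Step 2: Axial coordinates.* For $b>0$, let $d=d(b)>0$ solve $d(b+d)=P_1$. This function is continuous and bounded. By the intermediate value theorem, we can choose $b$ such that

$$mb=\ell d+\frac{P_2}{\mu b}.\tag{12}$$

Then $\ell d\le mb$, so $\ell P_1=\ell d(b+d)\le Ldb$. Consequently,

$$m(X+b^2)=mX+\ell db+P_2/\mu\ge\hat qX+P_2/\mu.\tag{13}$$

Define

$$\kappa_1=\frac{(1-\vartheta)\sqrt X}{b+d},\quad\kappa_2=\frac{(1-\theta)\sqrt Y}{\sigma_0b},\quad\bar x_0=\sqrt N\,b,\quad\bar\nu_0=-\frac{\sqrt NP_2}{\mu\sigma_0b}.$$

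This specifies the cones and a stationary process $\bar\psi=(\bar x,\bar\nu)$. It satisfies $\mathbb E\|\bar x\|^2=N(X+b^2)$ and $\mathbb E\|\bar\psi\|^2=O(N)$.

*Step 3: The drift error.* Decompose

$$\bar x=\big(\sqrt N(b+d),\ (1-\vartheta)\bar x_\perp\big)+\big(-\sqrt Nd,\ \vartheta\bar x_\perp\big),$$

$$T\bar x+\mu\bar\nu=\big(\sqrt N\sigma_0b,\ (1-\theta)\bar y_\perp\big)+\big(-\sqrt NP_2/(\sigma_0b),\ \theta\bar y_\perp\big).$$

Suppose first that $\|\bar x_\perp\|^2=NX$. The two summands in the first line are then orthogonal and lie in $K_1$ and $K_1^\circ$, respectively. By Moreau's decomposition, the first summand is $\Pi_1\bar x$. The same holds for the second line and $\Pi_2$ when $\|\bar y_\perp\|^2=NY$.

For general $\bar x_\perp$, rescale it to have norm $\sqrt{NX}$ and use nonexpansiveness of $\Pi_1$. This shows that the first summand differs from $\Pi_1\bar x$ by at most $2\big|\|\bar x_\perp\|-\sqrt{NX}\big|$. Moreover,

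$$\mathbb E\big(\|\bar x_\perp\|-\sqrt{NX}\big)^2\le\frac{\operatorname{Var}\|\bar x_\perp\|^2}{NX}=2X.$$

The same estimates hold for the second line, with $Y$ in place of $X$.

Now replace the two projections in $F(\bar\psi)$ by these first summands. The transversal drift becomes the linear drift generated by $A$. The axial dual drift is zero, and the axial primal drift is zero by (12). Hence the drift of $\bar\psi$ equals $F(\bar\psi)-\varepsilon$, where $\mathbb E\|\varepsilon(t)\|^2=O(1)$ uniformly in $t$.

*Step 4: Comparison with the solution.* All time averages in this step are understood as upper limits for $\tau\to\infty$. By (4) and Lemma 2, the averages of $\|x\|^2$, $\|r\|^2$, and $\nu_0^2$ are $O(N)$. Since $\lambda=\nu+r/\mu$ lies in $K_2^\circ$, we have $\|\lambda_\perp\|\le|\lambda_0|/\kappa_2$. The average of $\|\psi\|^2$ is therefore $O(N)$ as well.

Only the two axial noise components remain in $\psi-\bar\psi$. Itô's formula and Lemma 1 give

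$$m\langle\|x-\bar x\|^2\rangle\le\frac{s_1+s_2}2+\langle\|\varepsilon\|^2\rangle^{1/2}\langle\|\psi-\bar\psi\|^2\rangle^{1/2}=O(\sqrt N).$$

By the triangle inequality, $\underline J^{1/2}\ge\sqrt{N(X+b^2)}-O(N^{1/4})$. Combining this with (11) and (13) proves the proposition. ∎
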